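# Worst-case $L_2$ precision for sparse linear and logistic models near the coherence threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating an $s$-sparse $\beta\in\mathbb R^p$ from $y=f(X\beta)+\epsilon$, where $f$ is known and the fixed $n\times p$ design $X$ has unit columns and coherence at most $\mu$. Let $\nu=1-2s/(1+1/\mu)>0$ be the margin to the identifiability threshold. Chi (2009) bounded the squared $L_2$ error of $L_0$ regularized maximum likelihood estimation by order $s\ln p/\nu^2$, and later work gives $s\ln p/\nu$. We determine the best possible order for independent binary responses with a bi-Lipschitz link, when the linear predictors lie in a compact interval around $0$ and $p\ge n\ge C(\mu\nu)^{-2}\ln p$. On the least favorable design, the minimax squared error has order $s\ln p+(\ln p)/\nu$ if $f$ is affine, and $s\ln p+(s+\ln p)/\nu$ otherwise. The $L_0$ regularized estimator attains the second order. At $\mu=1/(2s)$, the two orders are $s\ln p$ and $s^2+s\ln p$. The upper bounds also hold for dependent sub-Gaussian errors. For Gaussian linear regression, we show that $L_0$ regularized least squares can miss the minimax order by a power of $s$, whatever nonrandom tuning parameter is used.

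## 1 Introduction

Among the conditions under which a sparse parameter can be recovered from few observations, bounds on coherence are the easiest to verify. Suppose the columns of $X$ have unit length and their inner products are at most $\mu$ in absolute value. Then $X\beta$ determines every $s$-sparse $\beta$ provided
$$
\nu:=1-\frac{2s}{1+1/\mu}=\frac{1-(2s-1)\mu}{1+\mu}>0, \tag{1.1}
$$
and this threshold is sharp (Donoho and Elad 2003; Cai, Wang and Xu 2010). In the presence of noise, the usual bounds either require $\nu$ to stay away from $0$ or are divided by a power of $\nu$ (Donoho, Elad and Temlyakov 2006; Lounici 2008; Ben-Haim, Eldar and Elad 2010; Cai, Wang and Xu 2010; Li and Chen 2018).

Chi (2009) studied $L_0$ regularization on the whole range (1.1) for the nonlinear model
$$
y=f(X\beta)+\epsilon, \tag{1.2}
$$
where $f$ is known and acts coordinatewise. For the maximum likelihood estimator (MLE), Theorem 3.1 of that paper gives a squared error of order $s\ln p/\nu^2$. Its bounds for least square (LS) regression contain the same power of $\nu$.

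Later bounds on prediction error, divided by the smallest sparse eigenvalue, reduce this to $s\ln(ep/s)/\nu$. See Raskutti, Wainwright and Yu (2011) and Verzelen (2012) for linear models, and Abramovich and Grinshtein (2016) for generalized linear models. The lower bounds based on sparse eigenvalues reach only $s\ln(ep/s)+1/\nu$. None of these orders distinguishes logistic from linear regression.

We close this gap, and find that the answer does depend on the link. Consider binary regression with a bi-Lipschitz link and linear predictors in a compact interval around $0$. If $p\ge n\ge C(\mu\nu)^{-2}\ln p$, the minimax squared error on the least favorable design has order
$$
s\ln p+\frac{\ln p}{\nu}\quad\text{if $f$ is affine},\qquad
s\ln p+\frac{s+\ln p}{\nu}\quad\text{otherwise}. \tag{1.3}
$$
For example, let $\mu=1/(2s)$. Chi's bound is then $s^3\ln p$ and the later bound is $s^2\ln p$. By (1.3), the correct order for logistic regression is $s^2+s\ln p$. For linear regression it is $s\ln p$, as for an orthogonal design. Our results concern statistical precision only, and we make no claim about computation.

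Section 2 proves the counting result on which both upper bounds rest. Section 3 gives the upper bounds. Section 4 gives the lower bounds and applies them to logistic regression and to LS regression. The remaining proofs are in Section 5.

## 2 Preliminaries

### 2.1 Notation

The rows of $X$ are $X_1^\top,\dots,X_n^\top$ and its columns are $V_1,\dots,V_p$, where $p\ge2$. For $\mu\in(0,1)$, let $\mathcal X(\mu)$ be the set of $n\times p$ matrices with
$$
\|V_j\|_2=1,\qquad |V_j^\top V_l|\le\mu\quad(j\ne l).
$$
The normalization loses nothing. For unnormalized columns, the results apply to the loss $\sum_j\|V_j\|_2^2(\hat\beta_j-\beta_j)^2$. In particular, if $\|V_j\|_2=\sqrt n$, all squared errors are divided by $n$.

Throughout,
$$
N=1+1/\mu,\qquad s\in\mathbb N,\quad 1\le s<N/2,\qquad \nu=1-2s/N .
$$
Note that $\mu N=1+\mu$ and $\mu s\le1$. Write $\mathrm{spt}(u)$ for the support of $u$, $u_A$ for its restriction to $A$, and $1_A$ for the indicator vector of $A$. For an interval $I$, let
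$$
\mathcal D(I,h)=\{u\in\mathbb R^p:\ |\mathrm{spt}(u)|\le h,\ X_i^\top u\in I\text{ for all }i\}.
$$
A *sign vector* is a nonzero element of $\{-1,0,1\}^p$. Given $q\in(0,1)$, put
$$
\ell=25\ln(2p+1)+\ln(1/q),
$$
which is of order $\ln(p/q)$.

### 2.2 Estimators and tail assumption

For the upper bounds we use the tail assumption of Chi (2009),
$$
\Pr\{|\langle a,\epsilon\rangle|>t\|a\|_2\}\le2e^{-t^2/(2\sigma^2)},\qquad a\in\mathbb R^n,\ t\ge0. \tag{2.1}
$$
It allows dependent errors. By Hoeffding's inequality, it holds for independent mean zero errors with $|\epsilon_i|\le\sigma$.

An $L_0$ regularized estimator $\hat\beta$ minimizes a loss plus $c_r|\mathrm{spt}(u)|$ over a domain $D\subset\mathcal D(I,N/2)$. If $\beta\in D$, comparing the criterion at $\hat\beta$ and at $\beta$ gives
$$
\gamma\|X(\hat\beta-\beta)\|_2^2\le2|\langle\epsilon,\varphi(X\hat\beta)-\varphi(X\beta)\rangle|
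-c_r\big(|\mathrm{spt}(\hat\beta)|-|\mathrm{spt}(\beta)|\big), \tag{2.2}
$$
with $\gamma>0$ and $\varphi$ being $L$-Lipschitz on $I$, in the following two cases.

* **LS regression.** The loss is $\|y-f(Xu)\|_2^2$, and $f$ is *bi-Lipschitz*, that is, $\sqrt\gamma\,|t-t'|\le|f(t)-f(t')|\le L|t-t'|$ on $I$. Here $\varphi=f$.
* **MLE.** The loss is $\sum_i\Lambda(X_i^\top u)-y^\top Xu$, where $f=\Lambda'$ and $\inf_I\Lambda''>0$. Here $\varphi(t)=t/2$, $L=1/2$ and $\gamma=\inf_I\Lambda''/2$.

### 2.3 Coherence and sign vectors

Let $X\in\mathcal X(\mu)$, $d\in\mathbb R^p$ and $\omega=\mathrm{sgn}(d)$. For distinct $j,l\in\mathrm{spt}(d)$, put
$$
e_{jl}=e_{jl}(\omega)=\mu+\omega_j\omega_lV_j^\top V_l\ge0,
$$
and put $e_{jl}=0$ otherwise. For $j\in\mathrm{spt}(d)$,
$$
\omega_jV_j^\top Xd=\mu(N|d_j|-\|d\|_1)+\sum_le_{jl}|d_l|. \tag{2.3}
$$
Multiplying by $|d_j|$ and summing gives
$$
\|Xd\|_2^2=\mu(N\|d\|_2^2-\|d\|_1^2)+\sum_{j,l}e_{jl}|d_j||d_l|. \tag{2.4}
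$$
If $m=|\mathrm{spt}(d)|\le N$, we obtain the familiar inequalities
$$
(1-m/N)\|d\|_2^2\le\|d\|_2^2-\|d\|_1^2/N\le\|Xd\|_2^2\le2\|d\|_2^2, \tag{2.5}
$$
the last one because $1+(m-1)\mu\le2$. An integer vector $v$ has $\|v\|_2^2\ge\|v\|_1$. Therefore
$$
\|Xv\|_2^2\ge z(1-z/N)\ge\tfrac12\min(z,N-z)\qquad\text{if }v\in\mathbb Z^p,\ z=\|v\|_1\le N. \tag{2.6}
$$

The next result reduces the study of poorly identified directions to sign vectors.

**Proposition 2.1.** *Let $1\le m=|\mathrm{spt}(d)|\le N$, $a=\|d\|_1/m$ and $\omega=\mathrm{sgn}(d)$. Let $\omega^*$ equal $\omega$ on $\{j:|d_j|\ge a/2\}$ and $0$ elsewhere. Then*

1. $\|X\omega\|_2^2\,\|d\|_2^2\le8m\|Xd\|_2^2$;
2. $\langle X\omega^*,Xd\rangle\ge(a/2)\|X\omega^*\|_2^2$;
3. $|d_j|\le a+|V_j^\top Xd|$ *for* $j\in\mathrm{spt}(d)$.

For $T\subset\{1,\dots,p\}$, let $\Omega_T$ be the set of sign vectors with $|\mathrm{spt}(\omega)\setminus T|\le N/2$. If $T=\mathrm{spt}(\beta)$, it contains every possible nonzero value of $\mathrm{sgn}(\hat\beta-\beta)$. The following bound shows that few of these vectors are nearly annihilated by $X$. Its exponent does not involve $N$.

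**Proposition 2.2.** *Let $X\in\mathcal X(\mu)$ and $|T|\le N/2$. For each integer $k\ge1$, at most $(2p+1)^{24k}$ vectors $\omega\in\Omega_T$ satisfy $\|X\omega\|_2^2\le k$. Consequently,*
$$
\sum_{\omega\in\Omega_T}\exp\{-\ell(1+\|X\omega\|_2^2)\}\le q/4. \tag{2.7}
$$

Abo Khamis et al. (2014) bound the number of sparse approximations to a given vector under a coherence condition, with a limit on how many of them may share a column. No such limit is imposed here. Since both upper bounds depend on Proposition 2.2, we prove it now.

*Proof.* Put $P=2p+1$. For $r\in\mathbb N$, at most $P^r$ integer vectors have $L_1$ norm at most $r$. Every $\omega\in\Omega_T$ has $\|\omega\|_1\le N$, so the count holds if $N\le24k$. Assume $N>24k$.

By (2.6), each vector to be counted has either $\|\omega\|_1\le2k$ or $\|\omega\|_1\ge N-2k$. Call those of the second kind *long*. The support $A$ of a long vector has at most $N/2$ points in $T$ and at most $N/2$ outside it. Hence
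$$
|A\cap T|\ge N/2-2k,\qquad |T\setminus A|\le2k,\qquad |A\setminus T|\ge N/2-2k>10k.
$$

Let $\omega,\omega'$ be long vectors whose supports $A,A'$ share more than $10k$ points outside $T$. They share at least $N/2-4k$ points in $T$, so
$$
|A\cap A'|>N/2+6k,\qquad |A\triangle A'|<N-12k.
$$
Suppose the two vectors agree at $n_+$ points of $A\cap A'$ and disagree at $n_-$ points. Replacing $\omega'$ by $-\omega'$ if necessary, assume $n_+\ge n_-$. Then $n_+>N/4$.

If the vectors agree at $j$ and disagree at $l$, then $e_{jl}(\omega)+e_{jl}(\omega')=2\mu$. By (2.4), $\sum_{j,l}e_{jl}\le k$ for each vector. Thus $4\mu n_+n_-\le2k$, and since $\mu N>1$, we get $n_-\le2k$. It follows that
$$
z:=\|\omega-\omega'\|_1=|A\triangle A'|+2n_-<N-8k.
$$
On the other hand, $\|X(\omega-\omega')\|_2^2\le4k$, so (2.6) gives $\min(z,N-z)\le8k$. Hence $z\le8k$.

Each set of $10k+1$ points outside $T$ is therefore contained in the support of at most $2P^{8k}$ long vectors. The total count is at most
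$$
P^{2k}+2p^{10k+1}P^{8k}\le P^{24k}.
$$
Finally, group the terms of (2.7) according to $k-1\le\|X\omega\|_2^2<k$. The sum is at most $q\sum_{k\ge1}P^{24k-25k}=q/(2p)\le q/4$. $\square$

## 3 Upper bounds

In this section, $X\in\mathcal X(\mu)$ is arbitrary, $\epsilon$ satisfies (2.1), and $|\mathrm{spt}(\beta)|\le s$. No relation between $n$ and $p$ is needed.

### 3.1 $L_0$ regularized estimation

**Theorem 3.1.** *There are absolute constants $\alpha_0$ and $C$ such that the following holds. Suppose $\beta,\hat\beta\in\mathcal D(I,N/2)$ and (2.2) always holds. Let $\tau=\sigma L/\gamma$ and $c_r=\alpha\gamma\tau^2\ell$, where $\alpha\ge\alpha_0$. Then, with probability at least $1-q$,*
$$
\|\hat\beta-\beta\|_2^2\le C\tau^2\Big(\alpha s\ell+\frac{s+\ell}{\nu}\Big).
$$

### 3.2 Linear models

Suppose $y=X\beta+\epsilon$. Any nonconstant affine $f$ reduces to this case by shifting and rescaling $y$. Let $\lambda=\sigma\sqrt{2\ell}$. Call $u$ *acceptable* if $|\mathrm{spt}(u)|\le N/2$ and
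$$
|\langle X\omega,y-Xu\rangle|\le\lambda\|X\omega\|_2\sqrt{1+\|X\omega\|_2^2}
\qquad\text{for all }\omega\in\Omega_{\mathrm{spt}(u)}. \tag{3.1}
$$
Let $\tilde\beta$ be an acceptable vector with the fewest nonzero coordinates, or $0$ if there is none.

**Theorem 3.2.** *In the linear model, with probability at least $1-q$,*
$$
\|\tilde\beta-\beta\|_\infty^2\le200\sigma^2\ell\Big(1+\frac1{s\nu}\Big),\qquad
\|\tilde\beta-\beta\|_2^2\le400\sigma^2\ell\Big(s+\frac1\nu\Big).
$$

### 3.3 Comments

First, neither estimator needs to know $s$ or $\nu$, since one can take $D=\mathcal D(I,N/2)$ in Theorem 3.1. The tuning parameter in Chi (2009) is proportional to $1/\nu$.

Second, if $s\le1/(2\mu)$, then $N-2s\ge1$ and $1/\nu\le3s$. On this whole range, Theorem 3.2 gives squared errors of order $\sigma^2\ln p$ in $L_\infty$ and $\sigma^2s\ln p$ in $L_2$, for fixed $q$. Lounici (2008) obtained this $L_\infty$ order for the Lasso and the Dantzig selector under coherence conditions that keep $\nu$ away from $0$.

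Third, restricting (3.1) to coordinate vectors gives the constraint of the Dantzig selector (Candès and Tao 2007). The other constraints control the poorly identified directions. As in estimation by testing (Birgé 2006), a candidate has to pass only the tests that separate it from its possible competitors. This is why a count for one fixed $T$ is enough.

Finally, Theorem 3.1 does not require analyticity of $f$. This comes from a standard chaining argument. For independent bounded or Gaussian errors, Chi (2010) had already replaced analyticity by finite smoothness.

## 4 Lower bounds

### 4.1 Setup and main result

Let $I$ be a compact interval with $0$ in its interior, and let $f:I\to(0,1)$ be bi-Lipschitz. In the *binary model*, $y_1,\dots,y_n\in\{0,1\}$ are independent and
$$
\Pr\{y_i=1\}=f(X_i^\top\beta),\qquad\beta\in\mathcal D(I,s).
$$
Let $R(X)$ be the infimum of those $r$ for which some estimator $\check\beta$ satisfies
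$$
\sup_{\beta\in\mathcal D(I,s)}\Pr\{\|\check\beta-\beta\|_2^2>r\}\le1/4,
$$
and let $R^*=\sup_{X\in\mathcal X(\mu)}R(X)$. We assume
$$
p\ge n\ge C_0(\mu\nu)^{-2}\ln p. \tag{4.1}
$$

**Theorem 4.1.** *Consider the binary model, and assume (4.1) with $C_0=C_0(f,I)$ large enough. Up to factors depending only on $f$ and $I$,*
$$
R^*\asymp
\begin{cases}
s\ln p+(\ln p)/\nu,&\text{if $f$ is affine on $I$},\\[2pt]
s\ln p+(s+\ln p)/\nu,&\text{otherwise}.
\end{cases}
$$
*The first order is attained by $\tilde\beta$, and the second by the $L_0$ regularized LS estimator.*

The lower bound has two parts. The first applies to any model in which the laws $P_u$ of $y$ satisfy
$$
\mathrm{KL}(P_u\|P_v)\le K\|X(u-v)\|_2^2,\qquad u,v\in\mathcal D(I,s), \tag{4.2}
$$
with $K$ independent of $X$. This covers the binary model and the Gaussian linear model.

**Proposition 4.2.** *Assume (4.2), with $0$ interior to $I$, and (4.1) with $C_0$ a large enough absolute constant. There are $c=c(K,I)>0$ and $X\in\mathcal X(\mu)$ such that every estimator satisfies*
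$$
\Pr\{\|\check\beta-\beta\|_2^2\ge c(s+1/\nu)\ln p\}\ge1/2\qquad\text{for some }\beta\in\mathcal D(I,s).
$$

The second part is due to nonlinearity, and needs fewer observations.

**Proposition 4.3.** *In the binary model, suppose $f$ is not affine on $I$. There are $c,C,s_0>0$, depending only on $f$ and $I$, with the following property. If $s\ge s_0$ and $p\ge n\ge C(\mu^{-2}\ln p+s/\nu)$, then there is $X\in\mathcal X(\mu)$ such that every estimator satisfies*
$$
\Pr\{\|\check\beta-\beta\|_2^2\ge cs/\nu\}\ge1/3\qquad\text{for some }\beta\in\mathcal D(I,s).
$$

### 4.2 Comments

The design in Proposition 4.3 has two blocks of $s$ columns whose sums nearly coincide. Each block acts alone on $s$ observations. If $\beta$ is supported on one block and the linear predictors of those observations have average $\delta$, then $\|\beta\|_2^2$ is at least of order $s\delta^2/\nu$. Choosing the wrong block causes a squared error of that size.

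For affine $f$, the average response detects the active block once $|\delta|\gg s^{-1/2}$. For any other $f$, the linear predictors can be spread out so that their average is a fixed $\delta\ne0$ while the average of $f$ remains $f(0)$. A mixture of Bernoulli laws is again Bernoulli, so the responses do not reveal the spread. The mechanism is related to the incidental parameter problem of Neyman and Scott (1948).

The columns in these two blocks are concentrated on single observations, much like dummy variables. They are allowed by the coherence condition and by Theorem 3.1 of Chi (2009). We do not determine $R^*$ when all entries of $X$ are additionally required to be $O(n^{-1/2})$.

### 4.3 Logistic regression with and without flipped labels

The link $e^t/(1+e^t)$ is bi-Lipschitz and not affine on every nondegenerate compact interval. Under the conditions of Theorem 4.1, logistic regression therefore has
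$$
R^*\asymp s\ln p+(s+\ln p)/\nu. \tag{4.3}
$$
By Theorem 3.1, the $L_0$ regularized MLE attains this order.

If a label $a$ is recorded as $1$ with known probability $p_{a1}$, the link becomes $(p_{01}+p_{11}e^t)/(1+e^t)$. For $p_{01}\ne p_{11}$, (4.3) again holds and is attained by $L_0$ regularized LS. These are the two working examples of Chi (2009).

### 4.4 Least square regression

The same order is optimal for analytic models when the law of the errors is unknown.

**Corollary 4.4.** *Let $I$ be compact with $0$ in its interior. Let $f$ be analytic near $I$, bi-Lipschitz on $I$, and not affine. Define $R^*$ for (1.2) with an additional supremum over all independent mean zero errors satisfying $|\epsilon_i|\le\sigma$. Then (4.3) holds under (4.1), with all constants depending only on $f$, $I$ and $\sigma$. The same is true if the supremum is over all errors satisfying (2.1).*

For nonaffine $f$ with errors known to be i.i.d. Gaussian, our results only place $R^*$ between the two orders in (1.3).

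For linear $f$, Theorem 3.2 shows that the term $s/\nu$ can be avoided. The $L_0$ regularized estimator does not avoid it.

**Theorem 4.5.** *Let $y=X\beta+\epsilon$, and let $\hat\beta$ minimize $\|y-Xu\|_2^2+c_r|\mathrm{spt}(u)|$ over $\mathcal D(\mathbb R,s)$. Assume (4.1) with $C_0$ a large enough absolute constant. In each case below, there is $X\in\mathcal X(\mu)$ such that, for every nonrandom $c_r\ge0$,*
$$
\Pr\{\|\hat\beta-\beta\|_2^2\ge c\,\theta/\nu\}\ge1/3\qquad\text{for some }\beta\in\mathcal D(\mathbb R,s),
$$
*where $c>0$ is an absolute constant.*

1. *$\theta=\sqrt s$, and the errors are i.i.d. $N(0,1)$.*
2. *$\theta=s$, and the errors are independent centered normal variables with suitable variances in $[1/2,1]$.*

By case (2) and Proposition 4.2, the order in Theorem 3.1 is exact for this estimator under (2.1), even in the linear model. For case (1), take $\mu=1/(2s)$ and $n=p=s^5$, with $s$ large. Then $\hat\beta$ has worst-case squared error at least of order $s^{3/2}$, while $\tilde\beta$ achieves $s\ln s$.

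## 5 Technical details

### 5.1 Preliminary results

*Proof of Proposition 2.1.* (1) Put $t=\|Xd\|_2$ and $k=\|X\omega\|_2^2$. By (2.5), $k\le2m$ and
$$
\|d-a\omega\|_2^2=\|d\|_2^2-ma^2\le\|d\|_2^2-\|d\|_1^2/N\le t^2.
$$
Hence $a\sqrt k\le t+\|X(d-a\omega)\|_2\le(1+\sqrt2)t$, and so $a^2k\le6t^2$. It follows that $k\|d\|_2^2\le kma^2+kt^2\le8mt^2$.

(2) Let $A=\mathrm{spt}(\omega^*)$ and $r=|A|\ge1$. Summing (2.3) over $A$ gives
$$
\langle X\omega^*,Xd\rangle=\mu\big[(N-r)\|d_A\|_1-r\|d_{A^c}\|_1\big]+\sum_{j\in A}\sum_le_{jl}|d_l|.
$$
The set $A$ indexes the $r$ largest values of $|d_j|$, so $\|d_A\|_1\ge ra$. Also $\|d_{A^c}\|_1\le(N-r)a/2$. Therefore
$$
\langle X\omega^*,Xd\rangle\ge\frac a2\Big[\mu r(N-r)+\sum_{j,l\in A}e_{jl}\Big].
$$
By (2.4), the bracket equals $\|X\omega^*\|_2^2$.

(3) By (2.3), $\mu N|d_j|\le\mu ma+|V_j^\top Xd|$. Now use $m\le N$ and $\mu N\ge1$. $\square$

### 5.2 Upper bounds

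Extend $\varphi$ to an $L$-Lipschitz function on $\mathbb R$, and put
$$
\xi(v)=\langle\epsilon,\varphi(X\beta+v)-\varphi(X\beta)\rangle .
$$

**Lemma 5.1.** *There is an absolute constant $C_1$ such that the following holds. Let $H\subset\mathbb R^n$ be a subspace of dimension at most $m$, where $m\ge1$, and let $x\ge0$. With probability at least $1-4e^{-x}$,*
$$
2|\xi(v)|\le\frac\gamma2\big[\|v\|_2^2+C_1\tau^2(m+x)\big]\qquad\text{for all }v\in H.
$$

*Proof.* By (2.1), $\xi(v)-\xi(v')$ is sub-Gaussian with scale $\sigma L\|v-v'\|_2$. We use Dudley's tail bound (Vershynin 2018, Theorem 8.1.6). For a ball of radius $r$ in $H$, it states that with probability at least $1-2e^{-x'}$,
$$
\sup_{v\in H,\ \|v\|_2\le r}|\xi(v)|\le C\sigma Lr\sqrt{m+x'}.
$$
Apply this with $r=2^j\tau$ and $x'=x+j$ for $j=0,1,\dots$. The total failure probability is at most $4e^{-x}$.

Given $v$, put $w=\|v\|_2/\tau$ and take the least $j\ge0$ with $w\le2^j$. Then $2^j\le1+2w$ and $j\le w$. Since $\sigma L=\gamma\tau$,
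$$
2|\xi(v)|\le2C\gamma\tau^2(1+2w)\sqrt{m+x+w}\le\frac{\gamma\tau^2}2\big[w^2+C_1(m+x)\big].
$$
The last step uses Young's inequality and $m+x\ge1$. $\square$

*Proof of Theorem 3.1.* Let $T=\mathrm{spt}(\beta)$ and $\alpha_0=4C_1$. For each $\omega\in\Omega_T$, apply Lemma 5.1 to the span of the columns indexed by $\mathrm{spt}(\omega)$, with $x=\ell(1+\|X\omega\|_2^2)$. By (2.7), all these bounds hold with probability at least $1-q$. We work on this event.

Let $S=\mathrm{spt}(\hat\beta)$ and $d=\hat\beta-\beta$, and assume $d\ne0$. Then $\omega=\mathrm{sgn}(d)\in\Omega_T$. Put $m=|\mathrm{spt}(d)|$ and $k=\|X\omega\|_2^2$. By (2.2),
$$
\|Xd\|_2^2/\tau^2\le C_1(m+\ell+k\ell)+2\alpha\ell(|T|-|S|). \tag{5.1}
$$

We first bound $m$. Since $k\le2m$, the first term on the right is at most $4C_1m\ell\le\alpha\ell(|S|+|T|)$. The left side is nonnegative, so $|S|\le3|T|$. Thus $m\le4s$.

Next we bound the penalty term. We have $|T|-|S|\le|T\setminus S|\le m$. Since $m\le|S|+|T|$, we also have $|T|-|S|\le2|T|-m\le N-m$. By (2.6), $|T|-|S|\le2k$. Hence (5.1) yields
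$$
\|Xd\|_2^2/\tau^2\le C_1(4s+\ell)+5\alpha k\ell .
$$

Finally, $m\le s+N/2$ and (2.6) give $k\ge m\nu/2$. By Proposition 2.1(1),
$$
\frac{\|d\|_2^2}{\tau^2}\le\frac{8m}k\big[C_1(4s+\ell)+5\alpha k\ell\big]
\le\frac{16C_1(4s+\ell)}\nu+160\alpha s\ell .\qquad\square
$$

*Proof of Theorem 3.2.* Let $T=\mathrm{spt}(\beta)$. By (2.1) and (2.7), $\beta$ is acceptable with probability at least $1-q$. On this event $\tilde\beta$ is acceptable, and its support $S$ has at most $s$ points.

Let $d=\tilde\beta-\beta$ and assume $d\ne0$. Every sign vector $\omega$ supported in $S\cup T$ belongs to both $\Omega_S$ and $\Omega_T$. For such $\omega$, (3.1) gives
$$
|\langle X\omega,Xd\rangle|\le2\lambda\|X\omega\|_2\sqrt{1+\|X\omega\|_2^2}. \tag{5.2}
$$
In particular, $|V_j^\top Xd|\le2\sqrt2\lambda$ for $j\in S\cup T$.

Take $a$ and $\omega^*$ from Proposition 2.1, and put $k=\|X\omega^*\|_2^2$. The support size of $\omega^*$ lies in $[1,2s]$. By (2.6) and the concavity of $z(1-z/N)$, we have $k\ge\min(1/2,2s\nu)$. Proposition 2.1(2) and (5.2) give $a\le4\lambda\sqrt{1+1/k}$. Then, by Proposition 2.1(3),
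$$
\|d\|_\infty\le4\lambda\sqrt{3+\frac1{2s\nu}}+2\sqrt2\lambda\le10\lambda\sqrt{1+\frac1{s\nu}}.
$$
The $L_2$ bound follows from $\|d\|_2^2\le2s\|d\|_\infty^2$. $\square$

### 5.3 Block designs

For $0<\mu'\le\mu$, put $\nu'=1-2s\mu'/(1+\mu')$. Let $J$ be the $s\times s$ matrix of ones and
$$
B=\sqrt{1+\mu'}\,\Big[\mathrm{Id}-(1-\sqrt{\nu'})\frac Js\Big].
$$
Then $B$ is symmetric and invertible, and
$$
B^2=(1+\mu')\mathrm{Id}-2\mu'J,\qquad B\mathbf 1=\sqrt{(1+\mu')\nu'}\,\mathbf 1. \tag{5.3}
$$
Form a block diagonal matrix from $M$ copies of $B$, and append one *common row* with all entries $\sqrt{\mu'}$. Denote the blocks of columns by $T_1,\dots,T_M$. By (5.3), the columns have unit length. Their inner products are $-\mu'$ within a block and $\mu'$ between blocks. This is the classical construction of equiangular lines from disjoint cliques (see Lemmens and Seidel 1973).

We also need nearly orthogonal columns. If $n'\ge4\eta^{-2}\ln(p+1)$, there is an $n'\times(p+1)$ matrix $\Phi$ with
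$$
\Phi_{ij}=\pm1/\sqrt{n'},\qquad\max_{j,l}|(\Phi^\top\Phi-\mathrm{Id})_{jl}|\le\eta. \tag{5.4}
$$
Indeed, for random signs, Hoeffding's inequality bounds the failure probability by $p(p+1)e^{-n'\eta^2/2}<1$.

The *two-block design* is defined as follows. Take $M=2$ and $\mu'=\mu$. Replace the common row by $n_0=\lfloor n/4\rfloor$ rows with all entries $\sqrt{\mu/n_0}$, which leaves the Gram matrix unchanged. Put the other $p-2s$ columns on the remaining $n-2s-n_0$ rows, using (5.4) with $\eta=\mu$. All unspecified entries are $0$. This gives a matrix in $\mathcal X(\mu)$ whenever $p\ge n\ge C\mu^{-2}\ln p$, with $C$ a large absolute constant.

### 5.4 Minimax lower bounds

*Proof of Proposition 4.2.* By (4.1), we may assume $p\ge2^{16}$ and $4s\le\sqrt p$.

Let $\mu'=\mu(1-\nu/2)$. Then $\nu'\le1-(1-\nu/2)(1-\nu)\le3\nu/2$. Take the block matrix with $M=\lfloor p/s\rfloor\ge\sqrt p$. Complete it to a $(p+1)\times p$ matrix $W$ by adding coordinate vectors on new rows. Each column satisfies $\|W_j\|_1\le2\sqrt2+1<4$.

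Take $\Phi$ from (5.4) with $n'=n$ and $\eta=\mu\nu/64$. The Gram matrices of $\Phi W$ and $W$ differ entrywise by at most $16\eta$. Put $w_j=\|\Phi W_j\|_2$ and $V_j=\Phi W_j/w_j$. Then $w_j^2\in[3/4,5/4]$, and
$$
|V_j^\top V_l|\le\frac{\mu'+16\eta}{1-16\eta}\le\mu\quad(j\ne l),\qquad|X_{ij}|\le\frac5{\sqrt n}.
$$
In particular, $X\in\mathcal X(\mu)$.

We use Fano's inequality in the following form. Suppose $M'\ge16$ parameters have pairwise divergences at most $(\ln M')/4$ and pairwise squared distances at least $r$. Then, under one of them, any given estimator has squared error at least $r/4$ with probability at least $1/2$. We apply this to two families, with $c'>0$ small.

For the first family, let $a^2=c'\ln p/(s\nu)$. For $b\le M$, let $u^b$ equal $aw_j$ on $T_b$ and $0$ elsewhere. For $b\ne b'$, we have $\|u^b-u^{b'}\|_2^2\ge sa^2$ and
$$
X(u^b-u^{b'})=\Phi z,\qquad z=aW(1_{T_b}-1_{T_{b'}}).
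$$
The common row cancels in $z$. By (5.3), $z$ has $2s$ nonzero coordinates, each of size $a\sqrt{(1+\mu')\nu'}$. Thus
$$
\|X(u^b-u^{b'})\|_2^2\le(1+2s\eta)\|z\|_2^2\le12s\nu a^2=12c'\ln p .
$$

The second family is the usual sparse packing. The fraction of $s$-subsets of $\{1,\dots,p\}$ that meet a given one in at least $\lceil s/2\rceil$ points is at most $2^s(s/p)^{s/2}\le p^{-s/4}$. Greedy selection gives at least $p^{s/4}$ subsets whose pairwise symmetric differences have size at least $s$. Use their indicator vectors multiplied by $a$, where now $a^2=c'\ln p$. Distinct members $u,v$ satisfy $\|u-v\|_2^2\ge sa^2$ and, by (2.5), $\|X(u-v)\|_2^2\le4c's\ln p$.

In both families, (4.1) and $s\le1/\mu$ give
$$
\|Xu\|_\infty\le6sa/\sqrt n\le6\sqrt{c'/C_0}.
$$
For small enough $c'=c'(K,I)$, both families therefore lie in $\mathcal D(I,s)$ and satisfy the divergence condition. Their squared separations are at least $c'\ln p/\nu$ and $c's\ln p$, respectively. Using the larger one completes the proof. $\square$

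*Proof of Proposition 4.3.* We use the two-block design. Let $\pi=f(0)$ and $M_I=\max_{t\in I}|t|$.

*Step 1: a law for the linear predictors.* Since $f$ is not affine, there are $t_-<0<t_+$ in $I$ such that $g_\pm=f(t_\pm)-\pi$ satisfy $g_+/t_+\ne g_-/t_-$. Since $f$ is strictly monotone, $g_+$ and $g_-$ have opposite signs. For small $\kappa>0$, let $\zeta$ equal $t_\pm$ with probability $\kappa/|g_\pm|$, and $0$ otherwise. Then
$$
\mathsf Ef(\zeta)=\pi,\qquad\delta:=\mathsf E\zeta=\kappa\Big(\frac{t_+}{|g_+|}-\frac{|t_-|}{|g_-|}\Big)\ne0 .
$$
Fix $\kappa$ so small that $\rho:=\mathsf{Var}f(\zeta)/[\pi(1-\pi)]\le1/26$.

*Step 2: two priors.* Let $z=(z_1,\dots,z_s)^\top$ consist of independent copies of $\zeta$, and let $Z=\sum_jz_j$. Under prior $b\in\{1,2\}$, let $\beta$ equal $B^{-1}z$ on $T_b$ and $0$ elsewhere. By (5.3),
$$
\sum_j\beta_j=\frac Z{\sqrt{(1+\mu)\nu}},\qquad\text{so}\qquad\|\beta\|_2^2\ge\frac{Z^2}{2s\nu}. \tag{5.5}
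$$
The vector $X\beta$ equals $z$ on the $s$ rows of block $b$. On each common row it equals $Z\sqrt{\mu/[n_0(1+\mu)\nu]}$, which has absolute value at most $M_I\sqrt{s/(n_0\nu)}$. It vanishes elsewhere. Thus $\beta\in\mathcal D(I,s)$ if $C$ is large enough.

*Step 3: the two mixtures are close.* Let $Q_b$ be the joint law, under prior $b$, of $Z$ and the $2s$ responses on the block rows. Let $Q$ be the law under which $Z$ has the same marginal, while these responses are i.i.d. Bernoulli$(\pi)$ and independent of $Z$. We compare the laws by an orthogonal expansion, similar to that used for permutation mixtures by Han and Niles-Weed (2024).

Index the rows of block $b$ by $1,\dots,s$. For $A\subset\{1,\dots,s\}$, put
$$
Y_A=\prod_{j\in A}\frac{y_j-\pi}{\sqrt{\pi(1-\pi)}},\qquad
F_A=\prod_{j\in A}\frac{f(z_j)-\pi}{\sqrt{\pi(1-\pi)}}.
$$
Given $z$, the likelihood ratio of these responses relative to Bernoulli$(\pi)$ is $\prod_j(1+F_{\{j\}}Y_{\{j\}})$. Hence
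$$
\frac{dQ_b}{dQ}=\sum_A\mathsf E(F_A\mid Z)\,Y_A .
$$
The $Y_A$ are orthonormal under $Q$. The $F_A$ are orthogonal under the prior, with $\mathsf EF_A^2=\rho^{|A|}$. By exchangeability, for $|A|=r$,
$$
\mathsf E(F_A\mid Z)=\binom sr^{-1}\mathsf E\Big(\sum_{|A'|=r}F_{A'}\ \Big|\ Z\Big).
$$
By Jensen's inequality, this has second moment at most $\binom sr^{-1}\rho^r$. Summing over nonempty $A$ gives
$$
\chi^2(Q_b\|Q)\le\sum_{r\ge1}\rho^r\le1/25 .
$$
Thus each $Q_b$ is within $1/10$ of $Q$ in total variation.

Given $z$ and the block responses, the law of the remaining responses depends only on $Z$, in the same way for both priors. The two marginal laws of $y$ are therefore within $1/5$ in total variation. If $b$ is chosen uniformly, every test of $b$ errs with probability at least $2/5$.

*Step 4: from testing to estimation.* Given $\check\beta$, select the block on which it has the larger $L_2$ norm. If the selection is wrong, then
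$$
\|\check\beta_{T_b}\|_2\le\|\check\beta_{T_{3-b}}\|_2\le\|\check\beta-\beta\|_2,
$$
and so $\|\beta\|_2\le2\|\check\beta-\beta\|_2$. By Chebyshev's inequality, for $s\ge s_0:=60M_I^2/\delta^2$,
$$
\Pr\{|Z|<s|\delta|/2\}\le1/15 .
$$
By (5.5), with probability at least $2/5-1/15=1/3$,
$$
\|\check\beta-\beta\|_2^2\ge\frac{\delta^2s}{32\nu}.
$$
This probability is an average over finitely many $\beta\in\mathcal D(I,s)$, so the bound holds for one of them. $\square$

*Proof of Theorem 4.1.* The errors satisfy (2.1) with $\sigma=1$. The upper bounds follow from Theorems 3.1 and 3.2 with $q=1/4$ and $\alpha=\alpha_0$.

The divergence between Bernoulli laws with means $a,b$ is at most $(a-b)^2/[b(1-b)]$. As $f$ is Lipschitz and $f(I)$ is a compact subset of $(0,1)$, (4.2) holds. Proposition 4.2 then gives the lower bound of order $(s+1/\nu)\ln p$. For nonaffine $f$ and $s\ge s_0$, Proposition 4.3 supplies the term $s/\nu$, since (4.1) with large $C_0$ implies its condition on $n$. For $s<s_0$, that term is at most $s_0\ln p/\nu$. $\square$

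### 5.5 LS regression

*Proof of Corollary 4.4.* The upper bound is Theorem 3.1. For the lower bound, put $g=1/2+[f-f(0)]/\sigma$. Choose a compact interval $I'\subset I$, with $0$ in its interior, on which $0<g<1$. By analyticity, $g$ is not affine on $I'$.

Let $y'$ follow the binary model with link $g$ on $I'$, and put $y_i=f(0)+\sigma(y_i'-1/2)$. Then $y$ satisfies (1.2) with independent mean zero errors bounded by $\sigma$. Observing $y$ is equivalent to observing $y'$, so Theorem 4.1 applies. $\square$

*Proof of Theorem 4.5.* Put
$$
a^2=\frac\theta{64s\nu},\qquad\lambda_0=4\sqrt{\ln p}.
$$
If $a<32\lambda_0$, or if $s$ is bounded by an absolute constant, then $\theta/\nu=O((s+1/\nu)\ln p)$. In that case Proposition 4.2, with i.i.d. $N(0,1)$ errors, proves the claim. So assume that $a\ge32\lambda_0$ and that $s$ is large.

Use the two-block design. In case (2), give the errors variance $1/2$ on the $s$ rows of block 1 and variance $1$ elsewhere. We shall take $\beta$ proportional to $1_{T_1}$.

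Let $u^\circ$ be the ordinary LS fit on $T_1$, and let $e=y-Xu^\circ$. The coordinates of $X^\top\epsilon$, $X^\top e$ and $u^\circ-\beta$ are centered normal variables. By (2.5), their variances are at most $2$. With probability at least $1-6p^{-3}$, they are all bounded in absolute value by $\lambda_0\le a/32$. We work on this event.

*Large penalty.* Suppose $c_r\ge a^2/16$, and take $\beta=(a/32)1_{T_1}$. Since $\|X^\top X1_{T_1}\|_\infty\le2$, we have $\|X^\top y\|_\infty\le3a/32$. If $u$ has $m\in[1,s]$ nonzero coordinates, then (2.5) gives
$$
\|y\|_2^2-\|y-Xu\|_2^2\le2\sqrt m\,\frac{3a}{32}\|u\|_2-\frac12\|u\|_2^2
\le2m\Big(\frac{3a}{32}\Big)^2<c_rm .
$$
Thus $\hat\beta=0$, and its squared error is $sa^2/1024$, which is of order $\theta/\nu$.

*Small penalty.* Suppose $c_r<a^2/16$, and take $\beta=a1_{T_1}$. We first show that
$$
\|\hat\beta-\beta\|_2^2\le sa^2/4\quad\Longrightarrow\quad\mathrm{spt}(\hat\beta)=T_1. \tag{5.6}
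$$
Suppose the inequality holds and $\hat\beta$ vanishes at $r\ge1$ points of $T_1$. Then $r\le s/4$, and $\hat\beta$ has at most $r$ nonzero coordinates outside $T_1$. The vector $w=\hat\beta-u^\circ$ has at most $5s/4<5N/8$ nonzero coordinates, and $\|w\|_2\ge a\sqrt r/2$. Since $e$ is orthogonal to the columns in $T_1$,
$$
\|y-X\hat\beta\|_2^2-\|e\|_2^2\ge\frac38\|w\|_2^2-2\lambda_0\sqrt r\,\|w\|_2
\ge\frac14\|w\|_2^2\ge\frac{ra^2}{16}>c_rr .
$$
Relative to $u^\circ$, the vector $\hat\beta$ saves at most $c_rr$ in penalty. This contradicts its optimality and proves (5.6).

Let $\mathrm{RSS}_b$ be the residual sum of squares of the ordinary LS fit on $T_b$. If $\mathrm{RSS}_2<\mathrm{RSS}_1$, then $\mathrm{spt}(\hat\beta)\ne T_1$. It remains to bound the probability of this inequality from below.

Let $H_b$ be the space of vectors supported on the $s$ rows of block $b$ whose coordinates sum to zero, and let $v_b=X1_{T_b}$. The columns in $T_b$ span $H_b\oplus\mathbb Rv_b$. The space $F=\mathrm{span}(v_1,v_2)$ is orthogonal to $H_1$ and $H_2$, and $X\beta=av_1$. Writing $\Pi$ for orthogonal projections,
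$$
\mathrm{RSS}_1-\mathrm{RSS}_2=\Delta-\big(\|\Pi_{v_1}y\|_2^2-\|\Pi_{v_2}y\|_2^2\big),\qquad
\Delta=\|\Pi_{H_2}\epsilon\|_2^2-\|\Pi_{H_1}\epsilon\|_2^2 .
$$
By (5.3), $\|v_1-v_2\|_2^2\le4s\nu$. Therefore
$$
\|\Pi_{v_1}y\|_2^2-\|\Pi_{v_2}y\|_2^2
\le\|\Pi_Fy\|_2^2-\|\Pi_{v_2}y\|_2^2
\le\|\Pi_Fy-av_2\|_2^2
\le\frac\theta8+2\|\Pi_F\epsilon\|_2^2 .
$$

In case (1), $\Delta$ is a difference of independent $\chi^2_{s-1}$ variables, so $\Delta/\theta$ converges in law to $N(0,4)$ as $s\to\infty$. In case (2), $\Delta/\theta\to1/2$ in probability. In both cases $\mathsf E\|\Pi_F\epsilon\|_2^2\le2$. Hence, for large $s$, with probability at least $2/5$ we have both $\Delta\ge\theta/4$ and $2\|\Pi_F\epsilon\|_2^2<\theta/8$. These imply $\mathrm{RSS}_2<\mathrm{RSS}_1$.

By (5.6), with probability at least $2/5-6p^{-3}\ge1/3$,
$$
\|\hat\beta-\beta\|_2^2>\frac{sa^2}4=\frac\theta{256\nu}.\qquad\square
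$$
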